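# Existence Tests for Minimizers and a Strongly Convergent Proximal-Type Algorithm in Separable Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ be an arbitrary subset of a separable Banach space. Suppose that some coanalytic condition on coercive Lipschitz convex functions holds whenever the function has a minimizer in $S$, and fails whenever it has no minimizer at all. We prove that $S$ is then covered by countably many weakly compact sets. A Borel condition need only hold when the minimizer in $S$ is unique. Conversely, for a set so covered, a proximal-type algorithm governed by a single convex function converges strongly for every finite family of maximal monotone operators with a common zero in $S$, provided that its parameters stay away from zero and its errors tend to zero. Thus, among guarantees which depend only on the location of the solution, no Borel method offers more than this algorithm. This remains true if the method sees the whole problem, is randomized, and takes any fixed countable number of nested weak limits. In $L^1[0,1]$ the convex function can be taken to be an integral functional.

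## 1. Introduction

Throughout, $X$ is a real Banach space with dual $X^*$, and we regard $X$ as a subspace of $X^{**}$. All three norms are written $\|\cdot\|$, and $\langle\xi,w\rangle$ is the pairing of $\xi\in X^*$ with $w\in X^{**}$. The space $X$ need not be reflexive, but it is assumed to be separable everywhere except in Sections 2.3 and 3. An operator $A:X\to2^{X^*}$ is *monotone* if $\langle\xi-\xi',y-y'\rangle\ge0$ for all $(y,\xi)$ and $(y',\xi')$ in its graph, and *maximal monotone* if, in addition, it has no proper monotone extension. We put $\mathbb N=\{0,1,2,\dots\}$. A subset of $X$ will be called *small* if it is covered by countably many weakly compact sets. By Baire's theorem, $X$ itself is small exactly when it is reflexive.

The classical method for solving $0^*\in Ax$ in Hilbert space is the proximal point algorithm of Martinet [13] and Rockafellar [18]. It converges weakly, and Güler [7] showed that it need not converge strongly. Solodov and Svaiter [19] obtained strong convergence by adding a projection step. Their method was carried over to uniformly convex and uniformly smooth spaces by Kamimura and Takahashi [8], and to Bregman distances by Gárciga Otero and Svaiter [6]:

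$$
\begin{cases}
0^*=\lambda_n\xi_n+\nabla f(y_n)-\nabla f(x_n),\qquad \xi_n\in Ay_n,\\
H_n=\{z:\langle\xi_n,z-y_n\rangle\le0\},\\
W_n=\{z:\langle\nabla f(x_0)-\nabla f(x_n),z-x_n\rangle\le0\},\\
x_{n+1}=\operatorname{proj}^f_{H_n\cap W_n}(x_0).
\end{cases}\tag{1.1}
$$

Reich and Sabach [16] allowed several operators and computational errors in (1.1); see [3] for later developments. They work in a reflexive space with a Legendre function $f$ which is bounded, uniformly Fréchet differentiable and totally convex on bounded sets. For one operator they obtain an alternative: either $A$ has a zero and $\{x_n\}$ converges strongly, or $A$ is zero free and $\|x_n\|\to\infty$. Their algorithm is therefore also a test for the existence of a zero. They stress, moreover, that $f$ may be adapted to $A$.

These two observations raise two questions. Does every test for the existence of a zero lead back to a strongly convergent algorithm? Can one reach solutions beyond the scope of a fixed convex function by adapting the function, or the whole method, to the operator? A negative answer to the second question cannot come from an oracle lower bound, since the person adapting the method may know the operator completely.

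To make the questions precise, let $\mathcal G$ be the set of convex $1$-Lipschitz functions $g:X\to\mathbb R$ such that $\inf g=0$ and $g\ge\|\cdot\|-\rho$ for some $\rho>0$. We give $\mathcal G$ the topology of pointwise convergence. Each $\partial g$ is maximal monotone [17], and its set of zeroes is
$$Z(g)=\{x\in X:g(x)=0\}.$$
A *test* is a set $\mathcal B\subset\mathcal G$ such that $Z(g)\neq\varnothing$ for all $g\in\mathcal B$. In other words, it is the hypothesis of an existence theorem. We associate with it the sets

$$
\begin{aligned}
R(\mathcal B)&=\{z\in X:\ g\in\mathcal B\text{ whenever }g\in\mathcal G\text{ and }z\in Z(g)\},\\
R_1(\mathcal B)&=\{z\in X:\ g\in\mathcal B\text{ whenever }g\in\mathcal G\text{ and }Z(g)=\{z\}\}.
\end{aligned}
$$

Our main results say that, in a separable space, *$R(\mathcal B)$ is small for every coanalytic test* (Theorem 2) and *$R_1(\mathcal B)$ is small for every Borel test* (Theorem 3). In a nonreflexive space "coanalytic" cannot be replaced by "analytic", nor "Borel" by "coanalytic". On the other hand, every small set lies in the domain of a convex function for which a relative of (1.1) converges strongly (Proposition 2 and Theorem 1). So for coanalytic tests and Borel methods, and for guarantees expressed through the location of the solution, the answer to the first question is yes and the answer to the second is no. We make no claim about rates or about subclasses of operators with additional structure.

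The closest earlier results known to us concern the whole space. Kaufman [9] renormed every separable nonreflexive space so that its norm-attaining functionals form a non-Borel set. Kurka [12] showed that no Borel class contains these sets for all strictly convex renormings. The special case of Theorems 2 and 3 which says that $R(\mathcal B)$ and $R_1(\mathcal B)$ cannot be the whole of a nonreflexive space is close to these results. Our theorems identify the obstruction for every set of solutions. In Hilbert space, Neumann [14] showed that finding a fixed point of a nonexpansive self-mapping of the ball is computationally equivalent to taking one limit.

The proof of Theorem 2 is modeled on that of Christensen's theorem [2] that a separable metrizable space with an analytic hyperspace of compact sets is Polish. The proof of Theorem 3 uses Steel's tagged trees [20], together with a covering argument in the spirit of Kechris [10]. Convexity creates an additional difficulty. We use points of $X^{**}\setminus X$ as false solutions, and convex combinations of false solutions may be true ones. Proposition 4 and Lemma 1 deal with this, and with the possible nonmetrizability of the bidual ball. Theorem 1 is elementary. It combines the shrinking projections of Takahashi, Takeuchi and Kubota [21] with the strongly rotund functions of Borwein and Lewis [1].

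Section 2 collects the tools we need, and Section 3 treats the algorithm. Theorems 2 and 3 are proved in Sections 4 and 5. Section 6 draws three corollaries, and Section 7 applies them in $L^1[0,1]$.

## 2. Preliminaries

**2.1. Some facts about Borel methods.** Fix a dense sequence $\{e_j\}_{j\in\mathbb N}$ in $X$. Restriction to this sequence identifies the convex $1$-Lipschitz functions with a closed subset of $\mathbb R^{\mathbb N}$, in which $\mathcal G$ is Borel. The map $(g,x)\mapsto g(x)$ is continuous. The sets $\{g:g(x)>a\}$, where $x\in X$ and $a\in\mathbb R$, generate the Borel $\sigma$-algebra of $\mathcal G$.

A subset of $\mathcal G$ is *analytic* if it is a continuous image of a closed subset of $\mathbb N^{\mathbb N}$, and *coanalytic* if its complement is analytic. Borel sets are coanalytic. So is every condition of the form "for every sequence $\{x_n\}$ in $X$, the pair $(g,\{x_n\})$ has a given Borel property" (see [11]).

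A *Borel method* is a Borel map $s:\mathcal G\times[0,1]\to X$, whose second variable is a random seed. It *solves* $g$ if $s(g,\theta)\in Z(g)$ for a set of $\theta$ of positive Lebesgue measure.

**Proposition 1.** *(i) The functions solved by a Borel method form a Borel test.*

*(ii) If $s_n$, $n\in\mathbb N$, are Borel methods, then some Borel method equals the weak limit of $s_n(g,\theta)$ wherever this limit exists.*

**Proof.** The set $\{(g,\theta):g(s(g,\theta))=0\}$ is Borel, so the measure of its sections is a Borel function of $g$. This gives (i). For (ii), use a separating sequence of functionals to define an injection $U:X\to\mathbb R^{\mathbb N}$. By the Lusin–Souslin theorem [11, Section 15.A], $U(X)$ and $U^{-1}$ are Borel. Put $s=U^{-1}(\lim_nUs_n)$ where this is defined, and $s=0$ elsewhere. ∎

Thus Borel methods include the limits of all algorithms whose iterates are Borel functions of the problem and the seed. By induction they also include nested limits of any fixed countable depth.

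**2.2. Some facts about strongly rotund functions.** Following [1], a proper convex function $f:X\to(-\infty,+\infty]$ is *strongly rotund* if it is strictly convex on $\operatorname{dom}f$, its sublevel sets are weakly compact, and
$$x_n\rightharpoonup x\ \text{ and }\ f(x_n)\to f(x)<\infty\quad\Longrightarrow\quad\|x_n-x\|\to0 .$$
Such a function has exactly one minimizer over each closed convex set which meets its domain.

**Proposition 2.** *A set $S\subset X$ is small if and only if $S\subset\operatorname{dom}f$ for some strongly rotund $f$.*

**Proof.** The domain of $f$ is a countable union of sublevel sets, so it is small. Conversely, let $S\subset\bigcup_nM_n$ with each $M_n$ weakly compact. Choose $c_n>0$ so that $c_nM_n$ lies in the ball of radius $2^{-n}$ about the origin. Then $\{0\}\cup\bigcup_nc_nM_n$ is weakly compact. By Krein's theorem, so is its closed absolutely convex hull $M$.

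Let $\mu:X\to[0,\infty]$ be the gauge of $M$, and let $\nu$ be an equivalent locally uniformly convex norm on $X$ [5, Chapter II]. The function $f=\mu^2+\nu^2$ is finite on $S$, is strictly convex on its domain, and has weakly compact sublevel sets. Both summands are weakly lower semicontinuous. Hence $x_n\rightharpoonup x$ and $f(x_n)\to f(x)<\infty$ imply $\nu(x_n)\to\nu(x)$, and therefore $x_n\to x$. ∎

The factorization theorem of [4], applied to $M$, shows that the small sets are also exactly the subsets of ranges of bounded linear operators defined on reflexive spaces.

**2.3. A substitute for the resolvent.** Resolvent equations need not be solvable in a nonreflexive space, so we isolate the property of their solutions that we use. Let $A$ be maximal monotone, $x\in X$ and $\lambda>0$. With the convention $0/0=0$, put
$$
\Delta_\lambda(x;y,\xi)=\frac{\max\{0,\langle\lambda\xi,x-y\rangle\}}{\|\lambda\xi\|+\|x-y\|},
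\qquad
\Delta^A_\lambda(x)=\sup_{(y,\xi)\in\operatorname{graph}A}\Delta_\lambda(x;y,\xi).
$$
For $\varepsilon\ge0$, we call $(y,\xi)\in\operatorname{graph}A$ an *$\varepsilon$-proximal pair* for $(A,\lambda,x)$ if
$$\Delta_\lambda(x;y,\xi)\ge\tfrac12\Delta^A_\lambda(x)-\varepsilon .$$
Let $J$ denote the normalized duality mapping.

**Proposition 3.** *A $0$-proximal pair always exists. Every pair $(y,\xi)\in\operatorname{graph}A$ which solves the resolvent equation $0^*\in\lambda\xi+J(y-x)$ is $0$-proximal.*

**Proof.** Fix $(y,\xi)\in\operatorname{graph}A$ and write $u=x-y$ and $\eta=\lambda\xi$. Define $u'$ and $\eta'$ in the same way from any other point of the graph, and put $a=\|\eta'\|+\|u'\|$. Monotonicity gives
$$
\langle\eta',u'\rangle\le\langle\eta',u\rangle+\langle\eta,u'\rangle-\langle\eta,u\rangle
\le a\max\{\|u\|,\|\eta\|\}-\langle\eta,u\rangle .
$$
We also have $\langle\eta',u'\rangle\le a^2$. Using the first bound for $a\ge1$ and the second for $a<1$, we see that $\Delta^A_\lambda(x)<\infty$. Hence $0$-proximal pairs exist. If $\eta\in Ju$, the first bound gives $\Delta^A_\lambda(x)\le\|u\|$, while $\Delta_\lambda(x;y,\xi)=\|u\|/2$. ∎

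**2.4. A cone in the bidual.** The next proposition prevents false solutions from combining into a true one.

**Proposition 4.** *There is a set $P$ with $X^{**}\setminus X=P\cup(-P)$ which has the following property. If $\{q_k\}$ is a bounded sequence in $P$, $t_k\ge0$ and $0<\sum_kt_k<\infty$, then $\sum_kt_kq_k\in P$.*

**Proof.** Well-order the annihilator of $X$ in $X^{***}$. For $q\in X^{**}\setminus X$, let $\Lambda_q$ be its first member which does not vanish at $q$. Put $P=\{q\in X^{**}\setminus X:\Lambda_q(q)>0\}$. Given $q_k$ and $t_k$, discard the terms with $t_k=0$, and let $\Lambda$ be the first of the functionals $\Lambda_{q_k}$. Every earlier functional vanishes at all the $q_k$. The functional $\Lambda$ is nonnegative at all of them and positive at one at least. Hence the sum lies in $P$. ∎

The set $-P$ has the same properties as $P$. Call a subset of $X$ *$P$-small* if it is covered by countably many weak\* compact subsets of $X^{**}$ which are disjoint from $P$. A weak\* compact set disjoint from both $P$ and $-P$ is a weakly compact subset of $X$. Intersecting the members of two covers, we see that a set which is both $P$-small and $(-P)$-small is small.

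From now on we fix an integer $\rho\ge1$ and a set $P$ as in Proposition 4. We let
$$K=\{w\in X^{**}:\|w\|\le\rho\}$$
and give it the weak\* topology. Since $\rho$ and $P$ are arbitrary, *a set $S\subset X$ is small once we have shown that $S\cap K$ is $P$-small.* This is trivial if $P\cap K=\varnothing$, so we assume that $P\cap K\ne\varnothing$.

**Proposition 5.** *If $V$ and $W$ are open subsets of $K$ and $V\cap P\subset W$, then $(X\cap V)\setminus W$ is $P$-small.*

**Proof.** Each point of $X\cap V$ is the center of a closed norm ball $B\subset X^{**}$ of positive radius with $B\cap K\subset V$. Since $X$ is separable, countably many of these balls cover $X\cap V$. The corresponding sets $(B\cap K)\setminus W$ are weak\* compact and miss $P$. ∎

## 3. A Strong Convergence Theorem in Arbitrary Banach Spaces

Let $A_1,\dots,A_N$ be maximal monotone, let $Z=\bigcap_iA_i^{-1}(0^*)$, and let $f$ be strongly rotund. Given parameters $\lambda_n^i>0$ and errors $\varepsilon_n\ge0$, consider the algorithm

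$$
\begin{cases}
C_0=X,\\
x_n=\operatorname{argmin}\{f(x):x\in C_n\},\\
(y_n^i,\xi_n^i)\text{ is an }\varepsilon_n\text{-proximal pair for }(A_i,\lambda^i_n,x_n),\\
C_{n+1}=\{z\in C_n:\langle\xi_n^i,z-y_n^i\rangle\le0,\ i=1,\dots,N\}.
\end{cases}\tag{3.1}
$$

It stops if $C_n\cap\operatorname{dom}f=\varnothing$. Since $x_0$ minimizes $f$, the point $x_n$ plays the role of the Bregman projection of $x_0$ onto $C_n$. Unlike (1.1), this algorithm retains all its half-spaces and uses the proximal step of Section 2.3.

**Theorem 1.** *Let $X$ be any Banach space, let $A_1,\dots,A_N$ be maximal monotone, and let $f$ be strongly rotund. Assume that $\liminf_n\lambda_n^i>0$ for each $i$ and that $\varepsilon_n\to0$. If $Z\cap\operatorname{dom}f\ne\varnothing$, then (3.1) does not stop, and $\{x_n\}$ converges strongly to the minimizer of $f$ over $Z$. If $Z\cap\operatorname{dom}f=\varnothing$, then either (3.1) stops or $f(x_n)\to+\infty$.*

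**Proof.** By monotonicity, $Z\subset C_n$ for every $n$. The numbers $f(x_n)$ are nondecreasing and do not exceed $\inf_Zf$. It therefore suffices to assume that the algorithm does not stop and that $f(x_n)\to l<\infty$, and to prove that $\{x_n\}$ converges strongly to a minimizer of $f$ over $Z$ which lies in $\operatorname{dom}f$.

*Claim 1: $\{x_n\}$ converges strongly to the minimizer $v$ of $f$ over $C=\bigcap_nC_n$.*

The sequence lies in a weakly compact sublevel set. Every weak subsequential limit $v$ belongs to $C$ and satisfies $f(v)\le l\le\inf_Cf$. Thus $v$ is the unique minimizer of $f$ over $C$, and $f(v)=l$. Hence $x_n\rightharpoonup v$, and strong rotundity gives $x_n\to v$.

*Claim 2: $v\in Z$.*

Since $x_{n+1}\in C_{n+1}$, we have $\langle\xi_n^i,x_n-y_n^i\rangle\le\|\xi_n^i\|\,\|x_n-x_{n+1}\|$. Consequently,
$$\Delta^{A_i}_{\lambda_n^i}(x_n)\le2\|x_n-x_{n+1}\|+2\varepsilon_n\to0 .$$
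For every $(y,\xi)\in\operatorname{graph}A_i$,
$$\langle\xi,x_n-y\rangle\le\Delta^{A_i}_{\lambda_n^i}(x_n)\left(\|\xi\|+\|x_n-y\|/\lambda_n^i\right).$$
In the limit we get $\langle\xi,y-v\rangle\ge0$, so $0^*\in A_iv$ by maximality.

As $Z\subset C$, the two claims prove the theorem. ∎

## 4. Zero Free Operators

We now construct the functions on which tests fail. For a finite set $F$ in the unit ball of $X^*$, define a seminorm on $X^{**}$ by $|w|_F=\max_{\xi\in F}|\langle\xi,w\rangle|$.

A *chain* is a finite or infinite sequence of triples $(w_k,\sigma_k,F_k)$, $k=0,1,\dots$, with the following properties. The value of $\sigma_0$ is irrelevant and is set to $0$.

(C1) $w_k\in K\cap(X\cup P)$, and $w_0\in P$.

(C2) $F_0\subset F_1\subset\cdots$ are finite subsets of the unit ball of $X^*$, and $\|w\|\le2|w|_{F_k}$ for all $w\in\operatorname{span}\{e_0,\dots,e_k,w_0,\dots,w_k\}$.

(C3) If $k\ge1$, then $\sigma_k\in\{0,\dots,k-1\}$, $w_{\sigma_k}\in P$ and $|w_k-w_{\sigma_k}|_{F_{k-1}}<2^{-k}$.

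Once $w_k$ has been chosen, a set $F_k$ satisfying (C2) exists because the span is finite-dimensional.

We call $k\ge1$ a *child* of $\sigma_k$. This makes the indices into a tree with root $0$. A *branch* is an infinite sequence $0=b_0<b_1<\cdots$ in which each term after the first is a child of the preceding one. If $j'$ is a child of $j$, and $m$ is $j'$ or a descendant of $j'$, then adding the inequalities in (C3) gives
$$|w_m-w_j|_{F_{j'-1}}<2^{1-j'}.\tag{4.1}$$

Given a chain, put $Q_k=P\cap\{w_0,\dots,w_k\}$ and
$$h_k(w)=\frac{2^{-k}}{4\rho}\Big(\min_{q\in\operatorname{conv}Q_k}|w-q|_{F_k}-2^{-k}\Big),\qquad w\in X^{**}.$$
The function $h_k$ depends only on the terms of index at most $k$. With an infinite chain $c$ we associate the function
$$g_c(x)=\max\Big\{0,\ \|x\|-\rho,\ \sup_kh_k(x)\Big\},\qquad x\in X.\tag{4.2}$$

**Lemma 1.** *Let $c$ be an infinite chain.*

*(i) We have $g_c\in\mathcal G$, and $g_c(w_m)<2^{-m}$ whenever $w_m\in X$.*

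*(ii) If $c$ has no branch, then $Z(g_c)=\varnothing$.*

*(iii) Suppose that $c$ has exactly one branch $\{b_i\}$, and that $z\in X\cap K$ satisfies $\lim_i|w_{b_i}-z|_{F_k}=0$ for every $k$. Then $Z(g_c)=\{z\}$.*

**Proof.** Each $h_k$ is convex and $1$-Lipschitz, and $h_k\le2^{-k-1}$ on $K$. Hence $g_c$ is finite, convex and $1$-Lipschitz. By Goldstine's theorem, for each $n$ there is $x\in X\cap K$ with $|x-w_0|_{F_n}\le2^{-n}$. Then $h_k(x)\le0$ for $k\le n$, so $g_c(x)\le2^{-n}$. Thus $g_c\in\mathcal G$.

Let $m>k$, and let $j$ be the largest ancestor of $m$ with $j\le k$. Since $j$ has a child, $w_j\in Q_k$. By (4.1), $|w_m-w_j|_{F_k}<2^{-k}$. Therefore
$$h_k(w_m)\le0\qquad(m>k).\tag{4.3}$$
If $w_m\in X$, it follows that $g_c(w_m)\le2^{-m-1}$. This proves (i).

We prove (ii) and (iii) together. Put $E=\varnothing$ in case (ii) and $E=\{z\}$ in case (iii). In case (iii), letting $m=b_i\to\infty$ in (4.3) gives $g_c(z)=0$. It remains to show that $Z(g_c)\subset E$.

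Let $Q=\bigcup_kQ_k$ and $F=\bigcup_kF_k$. Define $T:X^{**}\to\mathbb R^F$ by $Tw=(\langle\xi,w\rangle)_{\xi\in F}$. By (C2), $\|w\|\le2\sup_{\xi\in F}|\langle\xi,w\rangle|$ on the closed linear span of $X\cup Q$. Hence $T$ is injective on that span.

We claim that $T(Q\cup E)$ is compact in the metrizable space $\mathbb R^F$. It is enough to show that every infinite set $I$ of indices contains distinct $m_i$ for which $Tw_{m_i}$ converges to a point of $T(Q\cup E)$. Call an index *heavy* if it has infinitely many descendants in $I$. The root is heavy.

If some heavy $j$ has no heavy child, then $I$ meets the subtrees rooted at infinitely many children of $j$. Choose the $m_i$ in distinct such subtrees. Then $Tw_{m_i}\to Tw_j\in T(Q)$ by (4.1). Otherwise there is a branch of heavy indices, so we are in case (iii). Choose distinct $m_i\in I$ with $m_i$ a descendant of $b_i$. Then $Tw_{m_i}-Tw_{b_i}\to0$ by (4.1), and so $Tw_{m_i}\to Tz$. The claim follows.

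Now let $x\in Z(g_c)$. For each $k$ there is $q\in\operatorname{conv}Q$ with $|x-q|_{F_k}\le2^{-k}$. Hence $Tx$ lies in the closed convex hull of $T(Q\cup E)$. In a locally convex space, every point of the closed convex hull of a compact set is the barycenter of a probability measure on that set [15, Proposition 1.2]. Our compact set is countable, so
$$Tx=T\Big(\sum_{w\in Q\cup E}t_ww\Big),\qquad t_w\ge0,\quad\sum_{w\in Q\cup E}t_w=1 .$$
The series converges in norm, and injectivity gives $x=\sum_wt_ww$. Hence $\sum_{q\in Q}t_qq\in X$. By Proposition 4, $t_q=0$ for all $q\in Q$. Therefore $x\in E$. ∎

**Theorem 2.** *Let $X$ be a separable Banach space and let $\mathcal B\subset\mathcal G$ be a coanalytic test. Then $R(\mathcal B)$ is small.*

**Proof.** Write $\mathcal G\setminus\mathcal B=\pi(\Gamma)$, where $\Gamma\subset\mathbb N^{\mathbb N}$ is closed and $\pi$ is continuous. The letter $t$ will range over finite sequences of elements of $\mathbb N$. We write $|t|$ for the length of $t$, and $tn$ for $t$ followed by $n$. Put $D_\varnothing=X$ and, for $t\ne\varnothing$,
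$$D_t=\{x\in X:\ \pi(\alpha)(x)<2^{-|t|}\text{ for some }\alpha\in\Gamma\text{ extending }t\}.$$
Define subsets of $K$ by recursion on the ordinal $\beta$:
$$
L_t^\beta=\big((X\cap K)\setminus D_t\big)\ \cup\ \Big(P\cap\bigcap_{n\in\mathbb N}\overline{\bigcup_{\gamma<\beta}L^\gamma_{tn}}\Big),
$$
where closures are taken in $K$. These sets increase with $\beta$, so they eventually stabilize. Their final values $L_t$ satisfy
$$L_t=\big((X\cap K)\setminus D_t\big)\cup\Big(P\cap\bigcap_n\overline{L_{tn}}\Big).\tag{4.4}$$
For $w\in L_t$, the *rank* of $(t,w)$ is the least $\beta$ such that $w\in L_t^\beta$. If $w\in L_t\cap P$ and $n\in\mathbb N$, then every neighborhood of $w$ contains a point $w'\in L_{tn}$ for which $(tn,w')$ has smaller rank than $(t,w)$.

*Claim 1: $L_\varnothing=\varnothing$.*

Suppose that $w_0\in L_\varnothing$. Since $D_\varnothing=X$, we have $w_0\in P$. We construct an infinite chain $c$, together with distinct sequences $t_k$ such that $w_k\in L_{t_k}$.

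Fix an enumeration of all finite sequences. Put $t_0=\varnothing$ and choose $F_0$ as in (C2). At step $k\ge1$, let $t_k$ be the first unused sequence of the form $t_jn$ with $j<k$ and $w_j\in P$. There is always one, because $j=0$ is allowed. Put $\sigma_k=j$. Choose $w_k\in L_{t_k}$ so that $|w_k-w_j|_{F_{k-1}}<2^{-k}$ and $(t_k,w_k)$ has smaller rank than $(t_j,w_j)$. Then choose $F_k$ as in (C2). Every sequence $t_jn$ with $w_j\in P$ is eventually used, and $|t_k|\le k$ for all $k$.

Ranks decrease from parent to child, so $c$ has no branch. By Lemma 1(ii), $g_c$ has no zero. Since $\mathcal B$ is a test, $g_c=\pi(\alpha)$ for some $\alpha\in\Gamma$.

Follow the initial segments of $\alpha$, starting from $t_0$. Whenever such a segment is some $t_j$ with $w_j\in P$, the next segment is $t_k$ for a child $k$ of $j$. As there is no branch, we reach an initial segment $t_m$ of $\alpha$ with $w_m\in X$. By (4.4), $w_m\notin D_{t_m}$. But Lemma 1(i) gives
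$$\pi(\alpha)(w_m)=g_c(w_m)<2^{-m}\le2^{-|t_m|},$$
so $w_m\in D_{t_m}$. This contradiction proves the claim.

*Claim 2: $R(\mathcal B)\cap K$ is $P$-small.*

The sets $V_t=K\setminus\overline{L_t}$ are open, and $V_\varnothing=K$ by Claim 1. By (4.4),
$$X\cap V_t\subset D_t\qquad\text{and}\qquad P\cap V_t\subset\bigcup_nV_{tn}.$$
Proposition 5 shows that
$$M=\bigcup_t\Big((X\cap V_t)\setminus\bigcup_nV_{tn}\Big)$$
is $P$-small.

Let $z\in(X\cap K)\setminus M$. Whenever $z\in V_t$, there is $n$ with $z\in V_{tn}$. Hence there is $\alpha\in\mathbb N^{\mathbb N}$ such that $z\in D_t$ for every initial segment $t$ of $\alpha$. For each $k\ge1$, choose $\alpha_k\in\Gamma$ which agrees with $\alpha$ in its first $k$ places and satisfies $\pi(\alpha_k)(z)<2^{-k}$. Then $\alpha_k\to\alpha$, so $\alpha\in\Gamma$ and $\pi(\alpha)(z)=0$. Since $\pi(\alpha)\notin\mathcal B$, we have $z\notin R(\mathcal B)$. Thus $R(\mathcal B)\cap K\subset M$.

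The theorem follows from Claim 2 and the reduction in Section 2.4. ∎

## 5. Operators with a Unique Zero

The function $\pi(\alpha)$ found above may have many zeroes. To obtain a function with exactly one, we hide a branch in a tree which a given Borel set cannot distinguish from a tree without branches. Lemmas 2 and 3 adapt Steel's method [20] to chains.

A *tagged chain* is a chain with all $w_k\in P$, together with *tags* $\tau_k$. Each tag is either a countable ordinal or the symbol $\infty$, which is larger than every ordinal. We require that $\tau_0>0$ and that each $k\ge1$ satisfy one of the following conditions.

(T1) $\tau_k$ is an ordinal and $\tau_k<\tau_{\sigma_k}$.

(T2) $\tau_k=\infty$, and $\sigma_k$ is the largest $j<k$ with $\tau_j=\infty$.

Every index on a branch must have tag $\infty$. If $\tau_0$ is an ordinal, then so are all the tags, and there is no branch. If infinitely many indices have tag $\infty$, then they form the only branch.

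A *position* is a finite, possibly empty, tagged chain. A *play* is an infinite one. Every position has a proper extension. For the empty position this holds because $P\cap K\neq\varnothing$. To any other we may append $w_k=w_0$, with $\sigma_k=0$, $\tau_k=0$ and a suitable $F_k$.

Let $\gamma\ge1$ be a countable ordinal. We write $p\sim_\gamma p'$ if the positions $p$ and $p'$ have the same underlying chain and their tags satisfy $\min\{\tau_k,\gamma\}=\min\{\tau_k',\gamma\}$ for all $k$. This relation becomes finer as $\gamma$ increases. The first infinite ordinal is denoted by $\omega$.

**Lemma 2.** *Suppose that $p\sim_{\gamma+\omega}p'$ and that the position $r$ extends $p$. Then $p'$ has an extension $r'\sim_\gamma r$ in which all the newly added tags are ordinals.*

**Proof.** We may assume that $r\ne p$. Let $m$ be the last index of $r$. Keep the underlying chain of $r$, use the tags of $p'$ at the old indices, and put
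$$\tau_k'=\min\{\tau_k,\ \gamma+(m-k)\}$$
at each new index $k$. Then $\min\{\tau_k',\gamma\}=\min\{\tau_k,\gamma\}$ for all $k$, and $\tau_0'>0$.

We verify (T1) for a new index $k\ge1$ with parent $j$. Either $\tau_k<\tau_j$ or $\tau_j=\infty$, and in both cases $\tau_k'<\tau_j$. If $j$ is new, then also $\tau_k'<\gamma+(m-j)$, so $\tau_k'<\tau_j'$. If $j$ is old, then
$$\tau_k'<\min\{\tau_j,\gamma+\omega\}=\min\{\tau_j',\gamma+\omega\}\le\tau_j'.\qquad∎$$

Let $\mathcal D$ be a set of positions. It is *open* if it is closed under extension, and *dense* if every position has an extension in it. It is *invariant* if it is a union of $\sim_\gamma$-classes for some countable $\gamma$. A play *meets* $\mathcal D$ if one of its finite initial segments belongs to $\mathcal D$. By successive extensions, every position can be continued to a play which meets countably many given dense sets. For a play $c$, the function $g_c$ is defined by (4.2) and does not depend on the tags.

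**Lemma 3.** *For every Borel set $\mathcal A\subset\mathcal G$ there are an invariant open set $\mathcal O$ and invariant dense sets $\mathcal D_i$, $i\in\mathbb N$, such that every play $c$ which meets all the $\mathcal D_i$ satisfies*
$$g_c\in\mathcal A\iff c\text{ meets }\mathcal O .$$

**Proof.** First let $\mathcal A=\{g:g(x)>a\}$. Let $\mathcal O$ consist of the positions for which $0$, $\|x\|-\rho$, or one of the already determined numbers $h_k(x)$ exceeds $a$. This set is open and does not depend on the tags. Each $\mathcal D_i$ can be taken to be the set of all positions.

The property passes to countable unions. Indeed, take the union of the sets $\mathcal O$ and collect all the dense sets. The union is invariant because a countable supremum of countable ordinals is countable.

Finally, suppose that $\mathcal A$ has the property, and that $\mathcal O$ is a union of $\sim_\gamma$-classes. Let $\mathcal O'$ be the set of positions which have no extension in $\mathcal O$. It is open, and by Lemma 2 it is a union of $\sim_{\gamma+\omega}$-classes. The set $\mathcal O\cup\mathcal O'$ is invariant and dense. Since $\mathcal O$ is open, no play meets both $\mathcal O$ and $\mathcal O'$. Hence $\mathcal O'$ serves for $\mathcal G\setminus\mathcal A$ once $\mathcal O\cup\mathcal O'$ is added to the dense sets.

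The sets with the required property thus form a $\sigma$-algebra which contains generators of the Borel sets. ∎

**Theorem 3.** *Let $X$ be a separable Banach space and let $\mathcal B\subset\mathcal G$ be a Borel test. Then $R_1(\mathcal B)$ is small.*

**Proof.** Take $\mathcal O$ and $\mathcal D_i$ from Lemma 3, applied to $\mathcal B$.

*Claim 1: If a play $c$ meets all the $\mathcal D_i$, then $g_c\notin\mathcal B$.*

It suffices to show that $\mathcal O=\varnothing$. Otherwise $\mathcal O$ contains a nonempty position $r$. Apply Lemma 2 with $p$ and $p'$ empty, and with an ordinal $\gamma$ witnessing the invariance of $\mathcal O$. This gives $r'\in\mathcal O$ all of whose tags are ordinals. Continue $r'$ to a play $c$ which meets all the $\mathcal D_i$. Then $g_c\in\mathcal B$. But the root of $c$ has an ordinal tag, so $c$ has no branch, and $g_c$ has no zero by Lemma 1(ii). This is impossible, since $\mathcal B$ is a test.

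*Claim 2: For each $i$, every position $p$ has an extension in $\mathcal D_i$ with no new tag equal to $\infty$.*

Take any extension $r\in\mathcal D_i$ of $p$. Apply Lemma 2 with $p'=p$, and use the invariance of $\mathcal D_i$.

*Claim 3: There is a $P$-small set $M$ such that, for each $z\in(X\cap K)\setminus M$, some play $c$ meets all the $\mathcal D_i$ and has $Z(g_c)=\{z\}$.*

For the empty position put $V(\varnothing)=K$. Now let $p$ be a nonempty position with $\tau_0=\infty$. If $n$ is its last index and $\ell$ is its last index with tag $\infty$, put
$$V(p)=\{w\in K:\ |w-w_\ell|_{F_n}<2^{-n-1}\}.$$
In both cases $V(p)$ is open. Moreover, any $q\in V(p)\cap P$ can be appended to $p$ with tag $\infty$: as the root if $p$ is empty, and as a child of $\ell$ otherwise.

We define countable families $\mathcal P_i$ of such positions, starting with $\mathcal P_0=\{\varnothing\}$. Let $p\in\mathcal P_i$. For each $q\in V(p)\cap P$, append $q$ to $p$ with tag $\infty$. Then use Claim 2 to extend the result to a position $r_i(p,q)\in\mathcal D_i$. The last point of $r_i(p,q)$ with tag $\infty$ is still $q$, so $q\in V(r_i(p,q))$. Therefore the open set
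$$W_i(p)=\bigcup_{q\in V(p)\cap P}V(r_i(p,q))$$
contains $V(p)\cap P$. Since $X$ is separable, countably many of the sets $V(r_i(p,q))$ cover $X\cap W_i(p)$. Put the corresponding positions, for all $p\in\mathcal P_i$, into $\mathcal P_{i+1}$.

By Proposition 5, the set
$$M=\bigcup_{i\in\mathbb N}\ \bigcup_{p\in\mathcal P_i}\big((X\cap V(p))\setminus W_i(p)\big)$$
is $P$-small. Let $z\in(X\cap K)\setminus M$. If $p\in\mathcal P_i$ and $z\in V(p)$, then $z\in W_i(p)$. We can therefore choose $p_i\in\mathcal P_i$ successively so that $z\in V(p_i)$, and so that $p_{i+1}$ properly extends $p_i$ and belongs to $\mathcal D_i$.

The union of these positions is a play $c$ which meets every $\mathcal D_i$. Its indices with tag $\infty$ form its only branch $\{b_i\}$, where $b_i$ is the last such index in $p_{i+1}$. Let $n_i$ be the last index of $p_{i+1}$. Then $n_i\to\infty$ and
$$|z-w_{b_i}|_{F_{n_i}}<2^{-n_i-1}.$$
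Lemma 1(iii) now gives $Z(g_c)=\{z\}$.

By Claims 1 and 3, $R_1(\mathcal B)\cap K\subset M$. The reduction in Section 2.4 completes the proof. ∎

**Remark 1.** Let $X$ be separable and nonreflexive. The set of all $g\in\mathcal G$ which have a zero is an analytic test with $R(\mathcal B)=X$. So Theorem 2 fails for analytic tests. The set of all $g\in\mathcal G$ with exactly one zero is coanalytic, by Lusin's theorem on sets of unicity [11, Theorem 18.11], and it has $R_1(\mathcal B)=X$. So Theorem 3 fails for coanalytic tests.

**Remark 2.** Theorem 3 has a version for weaker topologies. Let $Y\subset X^*$ be a closed $1$-norming subspace. Then $X$ embeds isometrically in $Y^*$, and its unit ball is weak\* dense in that of $Y^*$ by the bipolar theorem. Section 2.4, Lemma 1 and the present section use nothing else about the embedding $X\subset X^{**}$. With $Y$ and $Y^*$ in place of $X^*$ and $X^{**}$, the functions $g_c$ are $\sigma(X,Y)$-lower semicontinuous. The same proof therefore gives the following statement. Suppose that a Borel set $\mathcal B\subset\mathcal G$ contains no $\sigma(X,Y)$-lower semicontinuous function without zeroes. Then every point outside some countable union of $\sigma(X,Y)$-compact sets is the unique zero of a $\sigma(X,Y)$-lower semicontinuous function in $\mathcal G\setminus\mathcal B$.

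## 6. Consequences of the Main Theorems

In this section and the next, (3.1) is always run with $\liminf_n\lambda_n^i>0$ and $\varepsilon_n\to0$. The first corollary shows that recognizing solvability on $S$ already yields a strongly convergent algorithm on $S$. No regularity of $S$ is required.

**Corollary 1.** *For a subset $S$ of a separable Banach space, the following statements are equivalent.*

*(i) Some coanalytic test contains every $g\in\mathcal G$ which has a zero in $S$.*

*(ii) Some Borel test contains every $g\in\mathcal G$ with $Z(g)=\{z\}$, $z\in S$.*

*(iii) Some Borel method solves every $g\in\mathcal G$ with $Z(g)=\{z\}$, $z\in S$.*

*(iv) $S$ is small.*

*(v) $S\subset\operatorname{dom}f$ for some strongly rotund function $f$.*

*With $f$ as in (v), algorithm (3.1) converges strongly to a common zero of every finite family of maximal monotone operators which has a common zero in $S$.*

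**Proof.** Theorems 2 and 3 give (i)⇒(iv) and (ii)⇒(iv). Proposition 1 gives (iii)⇒(ii), and Proposition 2 gives (iv)⇒(v). The last assertion follows from Theorem 1. It remains to derive (i) and (iii) from (v).

Let $B$ be either a closed ball or $X$, and put
$$m_B(g)=\inf\{f(x):x\in B\cap Z(g)\}.$$
By weak compactness, $m_B(g)\le a$ if and only if the infimum of $g$ over $B\cap\{f\le a\}$ is zero. That infimum can be taken over a countable dense subset, so $m_B$ is Borel. Hence $\mathcal B=\{g:m_X(g)<\infty\}$ is a Borel test, and it satisfies (i).

For $g\in\mathcal B$, let $s(g)$ be the minimizer of $f$ over $Z(g)$. For other $g$, put $s(g)=0$. If $g\in\mathcal B$, then $s(g)\in B$ exactly when $m_B(g)=m_X(g)$. Closed balls generate the Borel sets of $X$, so $s$ is Borel. This gives (iii), with no use of the seed. ∎

The next corollary compares an arbitrary method with (3.1). By Proposition 1, it applies in particular to every scheme which selects its convex function, its parameters and its starting point after inspecting $g$, as long as the iterates are Borel functions of $g$ and the seed.

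**Corollary 2.** *For every Borel method $s$ on a separable Banach space there is a strongly rotund function $f$ with the following properties.*

*(i) If $z\notin\operatorname{dom}f$, then there is $g\in\mathcal G$ with $Z(g)=\{z\}$ such that $s(g,\theta)\ne z$ for almost every $\theta$.*

*(ii) If $z\in\operatorname{dom}f$, then (3.1) converges strongly to a common zero of every finite family of maximal monotone operators which has $z$ as a common zero.*

**Proof.** Let $\mathcal B$ be the set of functions solved by $s$. By Proposition 1 and Theorem 3, $R_1(\mathcal B)$ is small. Use Proposition 2 to choose $f$ finite on this set, and apply Theorem 1. ∎

**Corollary 3.** *Let $X$ be separable and nonreflexive. For every Borel method there is a residual set of points $z\in X$, each of which is the unique minimizer of some $g\in\mathcal G$ on which the method fails almost surely. For every coanalytic test there is a residual set of points, each of which minimizes some $g\in\mathcal G$ outside the test.*

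**Proof.** Weakly compact subsets of $X$ are closed and have empty interior, so small sets are meager. Apply Corollary 2 and Theorem 2. ∎

## 7. An Application to Entropy Methods

Let $X=L^1[0,1]$. By an *entropy* we mean a functional
$$I_\varphi(x)=\int_0^1\varphi(x(t))\,dt,$$
where $\varphi:\mathbb R\to\mathbb R$ is strictly convex and $\varphi(u)/|u|\to\infty$ as $|u|\to\infty$. The conjugate of such a $\varphi$ is finite and differentiable everywhere. Borwein and Lewis [1] proved that this condition makes $I_\varphi$ strongly rotund. In this space, entropies suffice for all the sets described in Corollary 1.

**Proposition 6.** *A set $S\subset L^1[0,1]$ satisfies the conditions of Corollary 1 if and only if some entropy $I_\varphi$ is finite on $S$. In that case (3.1), with $f=I_\varphi$, converges in norm to the common zero of least entropy for every finite family of maximal monotone operators which has a common zero in $S$.*

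**Proof.** If an entropy is finite on $S$, then condition (v) of Corollary 1 holds. Conversely, let $S\subset\bigcup_nM_n$ with each $M_n$ weakly compact. By the Dunford–Pettis theorem, each $M_n$ is uniformly integrable. We can therefore choose $a_k\ge k$ such that
$$\int_0^1\max\{0,|x(t)|-a_k\}\,dt\le2^{-k},\qquad x\in M_0\cup\dots\cup M_k .$$
The function
$$\varphi(u)=\sqrt{1+u^2}+\sum_{k\in\mathbb N}\max\{0,|u|-a_k\}$$
is finite, strictly convex and superlinear, and $I_\varphi$ is finite on every $M_n$. The last assertion follows from Theorem 1. ∎
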